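# Duality for Control-Approximation Problems with Gauges and Cones without Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a control-approximation problem a sum of powers of gauge distances between state and control variables is minimized under cone constraints. Wanka and Krallert proved strong duality for this problem under the Slater condition, which requires ordering cones with interior points.

Here their theorem is extended, for continuous gauges and with the same dual problem, to cones without interior points. A quasi-interior Slater point suffices for a group of constraints whose variables range over Fréchet spaces, provided that the reduced multipliers of this group satisfy an a priori estimate and the other restrictions on these variables hold at interior points.

The estimate is then shown to be exact for operators from a Banach space into a Banach lattice with a quasi-interior point, provided that the identity of $\ell^1$ does not factor through the operator. If the estimate holds, there is strong duality for every strictly feasible right-hand side. If it fails, then for every nonnegative right-hand side outside a meagre set strong duality fails for some gauge and some location point. Neither the lattice assumption nor the assumption on $\ell^1$ can be omitted.

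**Keywords:** location problem, control-approximation problem, gauge, duality, quasi-interior point, Banach lattice

**AMS subject classification:** Primary 49N15, 90B85, secondary 46B42, 90C25

## 1. Introduction

Control-approximation problems ask for control variables $x_1,\dots,x_n$ and state variables $a_1,\dots,a_m$ which minimize a weighted sum of powers of their mutual distances. Multifacility location is a special case. Wanka and Krallert [17] treated such problems in locally convex spaces, with gauges as distances and operator inequalities as constraints. By their main result [17, Theorem 2], the dual problem is solvable without a duality gap if the primal value is finite and some feasible point has all its slacks in the interiors of the ordering cones.

The positive cones of $L^p(0,1)$ and $\ell^p$ for $p<\infty$, of $c_0$ and of $C(\mathbb R^d)$ have no interior points. The natural substitute is a slack which is strictly positive, that is, a quasi-interior point. This substitute is not sufficient in general. The purpose of this paper is to find the constraint operators for which it is.

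Sections 2 to 4 recall the primal problem, the gauges and the dual problem. Section 5 introduces a condition (Q) on the constraint operator. Section 6 contains the strong duality theorem, which includes that of [17]. Section 7 proves the converse for Banach lattices, in a form resembling the Banach–Steinhaus theorem. Examples and conclusions follow in Sections 8 and 9.

Duality for location problems with gauges has since been developed further, for instance in [18]. General convex duality offers several replacements for the Slater condition.

- Conditions using the strong quasi-relative interior [19] already fail for two-sided bounds in $L^p(0,1)$.
- The conditions using the quasi-relative interior which are surveyed in [3] need a further hypothesis involving the unknown optimal value.
- Closedness conditions [4, 9] are exact for a single right-hand side, but they leave open which systems satisfy them. The proof of Theorem 2 below verifies such a condition.
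- Strict feasibility alone is known to suffice in special situations with finitely many coupling constraints; see Borwein and Lewis [2] and Wachsmuth [16].

Condition (Q) joins two known ideas. The first is to bound only multipliers that contain no positive dependence. For matrices this underlies Hoffman's bound [6, 12]. The second is to allow a compact remainder in the estimate, as in the theories of normal compactness and finite codimensionality [10, 11]. Category arguments on convex sets without interior points are also classical; see [13]. To my knowledge the combined condition, its necessity and the resulting alternative are new. Under the hypotheses of Theorem 3, no constraint qualification can improve on Theorem 2 except on a meagre set of right-hand sides.

Finally some notation is fixed. All spaces are real, Hausdorff and locally convex, and all operators are linear and continuous. A closed convex cone $K\subset Z$ orders $Z$, and its dual cone $K^*$ orders $Z^*$. A point $b\in K$ is *quasi-interior*, written $b\in\operatorname{qi}K$, if $\langle y,b\rangle>0$ for all $y\in K^*\setminus\{0\}$.

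In a Banach lattice $K$ is the positive cone. The following facts from [15] are used there.

- If $e\in\operatorname{qi}K$, then $z\wedge ke\to z$ as $k\to\infty$, for every $z\in K$.
- $\|w^+\|=\sup\{\langle w,z\rangle: z\in K,\ \|z\|\le1\}$ for $w\in Z^*$.
- $[0,y+y']=[0,y]+[0,y']$ for $y,y'\in K^*$ (Riesz decomposition).

## 2. The control-approximation problem

The variables are $x_j\in X_j$, $v_j\in V_j$ $(j=1,\dots,n)$ and $a_i\in Y_i$ $(i=1,\dots,m)$. They are collected in $u=(x,a,v)$, an element of the product space $U$. Given are convex sets $W_i\subset Y_i$, closed convex cones $K_{X_j}\subset X_j$, $K_{V_j}\subset V_j$, $K_{ij}\subset Z_{ij}$, and elements $f_{ij}\in Z_{ij}$. Put
$$D=\prod_jK_{X_j}\times\prod_iW_i\times\prod_jK_{V_j},\qquad G_{ij}u=A_{ij}a_i+B_{ij}x_j+C_{ij}v_j,$$
with operators $A_{ij},B_{ij},C_{ij}$ into $Z_{ij}$. The feasible set is
$$M=\{u\in D: G_{ij}u+f_{ij}\in-K_{ij}\text{ for all }i,j\}.$$

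The differences to be measured are $S_{ji}x_j-a_i$ and $T_{lj}x_l-x_j$ $(l<j)$, with operators $S_{ji}:X_j\to Y_i$ and $T_{lj}:X_l\to X_j$. They are denoted by $L_\iota u$, where $\iota$ runs through a finite set. Each has a gauge $\gamma_\iota$, a weight $\lambda_\iota\ge0$ and an exponent $\alpha_\iota\ge1$. The linear terms of [17] are collected in $l\in U^*$. The primal problem is
$$S(u)=\sum_\iota[\lambda_\iota\gamma_\iota(L_\iota u)]^{\alpha_\iota}+\langle l,u\rangle\ \longrightarrow\ \inf_{u\in M}.\tag{P}$$

## 3. Gauges

A gauge is a finite, nonnegative, sublinear function. Its continuity, which is also used in [17], is assumed throughout. The dual gauge is $\gamma^*(p)=\sup\{\langle p,h\rangle:\gamma(h)\le1\}$. Whenever it is finite, $\langle p,h\rangle\le\gamma^*(p)\gamma(h)$.

Let $\varphi=(\lambda\gamma)^\alpha$. For $\alpha>1$ put $\psi(p)=(\alpha-1)\gamma^*(p)^{\alpha/(\alpha-1)}$. For $\alpha=1$ put $\psi(p)=0$ if $\gamma^*(p)\le1$, and $\psi(p)=+\infty$ otherwise.

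**Lemma 1.** *For all $h$ and $p$,*
$$\varphi(h)\ge\alpha\lambda\langle p,h\rangle-\psi(p).\tag{3.1}$$
*If the conjugate $\varphi^*(w)$ is finite, then $w=\alpha\lambda p$ for some $p$ with $\psi(p)=\varphi^*(w)$.*

**Proof.** For $\lambda>0$ one has $\varphi^*(\alpha\lambda p)=\sup_{t>0}(\alpha t\gamma^*(p)-t^\alpha)=\psi(p)$, which gives both assertions. For $\lambda=0$, (3.1) is trivial. In this case finiteness of $\varphi^*(w)$ forces $w=0$, and one takes $p=0$. ∎

## 4. The dual problem

For $p=(p_\iota)$ and $q=(q_{ij})$ with $q_{ij}\in K_{ij}^*$ let
$$R(p,q)=-\sum_\iota\psi_\iota(p_\iota)+\inf_{u\in D}\Big[\langle l,u\rangle+\sum_\iota\alpha_\iota\lambda_\iota\langle p_\iota,L_\iota u\rangle+\sum_{i,j}\langle q_{ij},G_{ij}u+f_{ij}\rangle\Big].$$
The dual problem is
$$R(p,q)\ \longrightarrow\ \sup_{p,\ q\ge0}.\tag{P*}$$
This is the dual of [17, Section 4] with $q_{ij}=-q_{ij}^*$. The infimum over $a_i\in W_i$ gives the support functions appearing there. The infima over $x_j$ and $v_j$ equal $0$ if the dual cone constraints of [17] hold, and $-\infty$ otherwise.

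*Strong duality* means that $R(p,q)=\inf(\mathrm P)$ for some $(p,q)$ with $q\ge0$.

## 5. Reduced multipliers

Let $A:X\to Z$ be an operator and $K\subset Z$ a closed convex cone. Put $N=K^*\cap\ker A^*$. An element $y\in K^*$ is called *reduced* if $N\cap[0,y]=\{0\}$.

**Definition.** Let $\Phi\subset Z$ be a finite, possibly empty, set. The operator $A$ satisfies **condition (Q) with test set $\Phi$** if there is a cone $\mathcal R\subset K^*$, not necessarily convex, such that $K^*=\mathcal R+N$ and, for every equicontinuous $E\subset X^*$, the set
$$\{y\in\mathcal R: A^*y\in E,\ |\langle y,z\rangle|\le1\text{ for }z\in\Phi\}\tag{5.1}$$
is equicontinuous.

Every such $\mathcal R$ contains all reduced elements. In a Banach lattice the reduced elements suffice. Indeed, the weak\* compact set $N\cap[0,y]$ has a maximal element $\nu$ by Zorn's lemma, and $y-\nu$ is reduced. For a Banach space $X$ and a Banach lattice $Z$, condition (Q) therefore says that, for some constant $H$,
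$$\|y\|\le H\Big(\|A^*y\|+\sum_{z\in\Phi}|\langle y,z\rangle|\Big)\quad\text{for all reduced }y.\tag{5.2}$$

After a feasible point has been moved to the origin, a system $A\xi+f\le0$ reads $A\xi\le b$ with $b\in K$. For such $b$ and for $c\in X^*$ put
$$M(b)=\{\xi\in X:A\xi\le b\},\qquad\sigma(b,c)=\sup_{\xi\in M(b)}\langle c,\xi\rangle.$$
Call $b$ *regular* if for every $c$ with $\sigma(b,c)<\infty$ there is $y\in K^*$ with
$$A^*y=c,\qquad\langle y,b\rangle=\sigma(b,c).\tag{5.3}$$
In Banach spaces call $b$ *boundedly regular* if, in addition, these $y$ can be chosen in one bounded set for all $c$ with $\|c\|\le1$ and $\sigma(b,c)\le1$.

**Lemma 2.** *Let $X$ be a Fréchet space and let $A$ satisfy (Q) with test set $\Phi$. Suppose that $b\in K$ and that*
$$\text{every }\nu\in N\text{ with }\langle\nu,b\rangle=0\text{ vanishes on }\Phi.\tag{5.4}$$
*Then $\mathcal R_E=\{y\in\mathcal R:A^*y\in E,\ \langle y,b\rangle\le1\}$ is equicontinuous for every equicontinuous $E$, and $b$ is regular.*

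**Proof.** We may take $E$ to be the polar of an absolutely convex neighbourhood of zero. Let $\mu(y)=\sum_{z\in\Phi}|\langle y,z\rangle|$, and suppose that there are $y_k\in\mathcal R_E$ with $\mu(y_k)\ge k$. The elements $y_k/\mu(y_k)$ lie in (5.1), so they have a weak\* cluster point $\nu$. It satisfies $\nu\in N$, $\langle\nu,b\rangle=0$ and $\mu(\nu)=1$, contrary to (5.4). Hence $\mu$ is bounded on $\mathcal R_E$, and $\mathcal R_E$ lies in a multiple of (5.1).

Consider the convex cone
$$\Gamma_b=\{(A^*y,t):y\in K^*,\ t\ge\langle y,b\rangle\}.$$
Since $K^*=\mathcal R+N$ and $b\in K$, one may restrict $y$ to $\mathcal R$ in this definition. A weak\* convergent net in $\Gamma_b\cap(E\times[-1,1])$ is thus represented by elements of $\mathcal R_E$, and a weak\* cluster point of these elements represents its limit. So all these intersections are weak\* closed. As $\Gamma_b$ is a convex cone, the Krein–Šmulian theorem for Fréchet spaces [14, IV.6.4] shows that it is weak\* closed.

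Now let $\sigma=\sigma(b,c)$ be finite, and suppose that $(c,\sigma)\notin\Gamma_b$. Separation gives $(\xi,\tau)$ with
$$\langle c,\xi\rangle>\tau\sigma,\qquad\langle y,A\xi\rangle\le\tau t\quad\text{for all }y\in K^*,\ t\ge\langle y,b\rangle.$$
Hence $\tau\ge0$ and $A\xi\le\tau b$. If $\tau>0$, then $\xi/\tau\in M(b)$. If $\tau=0$, then the ray through $\xi$ lies in $M(b)$. Both cases contradict the definition of $\sigma$. So $A^*y=c$ and $\langle y,b\rangle\le\sigma$ for some $y\in K^*$. The reverse inequality is automatic. ∎

## 6. Duality assertions

The weak duality theorem of [17] is recalled first.

**Theorem 1.** *$S(u)\ge R(p,q)$ for all $u\in M$, all $p$ and all $q\ge0$.*

**Proof of Theorem 1.** Sum (3.1) over $\iota$ and use $\langle q_{ij},G_{ij}u+f_{ij}\rangle\le0$. ∎

For strong duality choose any collection $J$ of the cone constraints
$$G_{ij}u+f_{ij}\le0,\qquad-x_j\le0,\qquad-v_j\le0.$$
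Let $X$ be the product of the spaces of the variables occurring in $J$, and let $\pi:U\to X$ be the projection. Write the constraints in $J$ as one inequality $A\pi u+f\in-K$ in a product space $Z$.

**Theorem 2.** *Let $\inf(\mathrm P)$ be finite, let $X$ be a Fréchet space, and let $A$ satisfy (Q) with test set $\Phi$. Suppose that some $\bar u\in M$ has the following properties.*

*(a) $G_{ij}\bar u+f_{ij}\in-\operatorname{int}K_{ij}$ for the operator inequalities outside $J$.*

*(b) If a variable occurs in $J$ and its restriction to $W_i$, $K_{X_j}$ or $K_{V_j}$ is not a member of $J$, then its value at $\bar u$ is an interior point of that set.*

*(c) The slack $b=-(A\pi\bar u+f)$ satisfies (5.4).*

*Then strong duality holds for (P) and (P\*).*

**Remark 1.** For $J=\emptyset$ the spaces $X$ and $Z$ are trivial and only (a) remains. This is [17, Theorem 2]. Condition (c) holds whenever $b\in\operatorname{qi}K$. It holds for every feasible $\bar u$ if $\Phi=\emptyset$.

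**Proof of Theorem 2.** By Lemma 2, $b$ is regular. This is the only use of (Q) and (c).

Put $C=\{\xi:A\xi+f\le0\}=\pi\bar u+M(b)$. Let $D_0\supset D$ be the set obtained by dropping the sign constraints which belong to $J$. Define $\vartheta(h,r,\omega)$ as the infimum of
$$\sum_\iota\varphi_\iota(L_\iota u+h_\iota)+\langle l,u\rangle$$
over all $u\in D_0$ with $\pi u+\omega\in C$ and $G_{ij}u+f_{ij}+r_{ij}\le0$ for the inequalities outside $J$. The function $\vartheta$ is convex, and $\vartheta(0)=\inf(\mathrm P)$.

Subtract $\omega$ from the $X$-component of $\bar u$. By (a) and (b), the resulting point is admissible in this infimum for all $(r,\omega)$ near zero. Since the gauges are continuous, $\vartheta$ is bounded above near zero. Being finite at zero, it is continuous there and has a subgradient $(w,q,c)$; see [19].

Let $u\in D_0$, $\xi\in C$, $k_{ij}\in K_{ij}$ and $\zeta_\iota$ be arbitrary. Apply the subgradient inequality at
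$$h_\iota=\zeta_\iota-L_\iota u,\qquad r_{ij}=-k_{ij}-G_{ij}u-f_{ij},\qquad\omega=\xi-\pi u.$$
With $\sum'$ denoting the sum over the operator inequalities outside $J$, this gives
$$\begin{aligned}\inf(\mathrm P)\le{}&\sum_\iota\big[\varphi_\iota(\zeta_\iota)-\langle w_\iota,\zeta_\iota\rangle+\langle w_\iota,L_\iota u\rangle\big]+\langle l,u\rangle\\&+{\sum}'\langle q_{ij},k_{ij}+G_{ij}u+f_{ij}\rangle+\langle c,\pi u-\xi\rangle.\end{aligned}\tag{6.1}$$
It follows that $q_{ij}\in K_{ij}^*$, $\varphi_\iota^*(w_\iota)<\infty$ and $\sigma(b,c)<\infty$.

Choose $p_\iota$ by Lemma 1 and $y$ by (5.3). Then $\sup_{\xi\in C}\langle c,\xi\rangle=\langle y,A\pi\bar u+b\rangle=-\langle y,f\rangle$. Taking the infimum over $\zeta$, $k$ and $\xi$ in (6.1) yields, for all $u\in D_0$,
$$\inf(\mathrm P)\le\sum_\iota\big[\alpha_\iota\lambda_\iota\langle p_\iota,L_\iota u\rangle-\psi_\iota(p_\iota)\big]+\langle l,u\rangle+{\sum}'\langle q_{ij},G_{ij}u+f_{ij}\rangle+\langle y,A\pi u+f\rangle.$$
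Use the components of $y$ which belong to operator inequalities as the remaining $q_{ij}$. The other components contribute nonpositive terms for $u\in D$, and these terms may be dropped. Thus $R(p,q)\ge\inf(\mathrm P)$, and Theorem 1 gives equality. ∎

**Remark 2.** If (P) has a solution, all inequalities in the proof of Theorem 1 become equalities. The optimality conditions obtained in this way in [17, Remark 2] therefore extend to the situation of Theorem 2.

## 7. Converse assertions

In this section $X$ is a Banach space and $Z$ is a Banach lattice with a point $e\in\operatorname{qi}K$. Fix $\alpha\ge1$. For $b\in K$ consider the single-facility instances of (P),
$$\gamma(\xi-a)^\alpha\ \longrightarrow\ \inf_{A\xi\le b}.\tag{P$_b$}$$

**Lemma 3.** *The point $b$ is regular if and only if strong duality holds for $(\mathrm P_b)$ with every gauge $\gamma$ and every $a\in X$.*

**Proof.** The proof of Theorem 2 shows that regularity gives strong duality.

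Conversely, let $\sigma=\sigma(b,c)<\infty$. If $c=0$, take $y=0$ in (5.3). Otherwise take $\gamma=|\langle c,\cdot\rangle|$ and $a$ with $\langle c,a\rangle=\sigma+1$. The primal value is $1$. Strong duality and (3.1) give $q\ge0$ with
$$|\langle c,\xi-a\rangle|^\alpha+\langle q,A\xi-b\rangle\ge1\qquad(\xi\in X).$$
Choose $\xi_k\in M(b)$ with $\langle c,\xi_k\rangle\to\sigma$. Then $\langle q,A\xi_k-b\rangle\to0$. Inserting $\xi_k+h$ and passing to the limit gives
$$|1-\langle c,h\rangle|^\alpha+\langle A^*q,h\rangle\ge1\qquad(h\in X).$$
Differentiation at $h=0$ shows $A^*q=\alpha c$, and hence $\langle q,b\rangle=\alpha\sigma$. So $y=q/\alpha$ satisfies (5.3). ∎

The identity of $\ell^1$ *factors through* $A$ if it equals $T_2AT_1$ for operators $T_1:\ell^1\to X$ and $T_2:Z\to\ell^1$.

**Theorem 3.** *Let $X$ be a Banach space, $Z$ a Banach lattice with a quasi-interior point $e$, and $A:X\to Z$ an operator. The following are equivalent.*

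*(i) There is $H$ such that $\|y\|\le H(\|A^*y\|+\langle y,e\rangle)$ for all reduced $y$.*

*(ii) Every $b\in\operatorname{qi}K$ is boundedly regular.*

*(iii) The boundedly regular points form a nonmeagre subset of $K$.*

*If the identity of $\ell^1$ does not factor through $A$, they are also equivalent to the following.*

*(iv) Every $b\in\operatorname{qi}K$ is regular.*

*(v) The regular points form a nonmeagre subset of $K$.*

**Remark 3.** By (5.2) and Lemma 2 with $b=e$, statement (i) holds exactly when $A$ satisfies (Q) with some test set. The hypothesis on $\ell^1$ holds if $A$ is weakly compact, or if one of $X$ and $Z$ has no complemented copy of $\ell^1$. It therefore holds for every $Z$ when $X$ is reflexive. It also holds for every $X$ when $Z$ is $L^p$ with $1<p\le\infty$, or a space $C_0(T)$.

Four lemmas prepare the proof. The first produces multipliers which cannot be replaced by bounded parts of themselves.

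**Lemma 4.** *If (i) fails, there are $y_k\in K^*$ $(k\in\mathbb N)$ with $\|A^*y_k\|=1$ such that*
$$\|A^*(y_k-s)\|>\tfrac12\quad\text{whenever }0\le s\le y_k,\ \|s\|\le k,\tag{7.1}$$
*and such that*
$$\text{for every }b\in K\text{ there are }b_k\in K\text{ with }b_k\to b,\ \langle y_k,b_k\rangle=0.\tag{7.2}$$

**Proof.** Fix $k$, and choose $\varepsilon\in(0,2^{-k}]$ with $1-\varepsilon>2k(\varepsilon^2+\varepsilon\|A\|)$. There is a reduced $y$ with $\|y\|=1$ and $\|A^*y\|+\langle y,e\rangle\le\varepsilon^2$.

The functional $-y$ is an $\varepsilon^2$-subgradient of the indicator function of $K$ at $e$. By the Brøndsted–Rockafellar theorem [19], there is an exact subgradient within distance $\varepsilon$ of $-y$, at a point within distance $\varepsilon$ of $e$. This gives $e_k\in K$ and $y'\in K^*$ with
$$\|e_k-e\|\le\varepsilon,\qquad\|y'-y\|\le\varepsilon,\qquad\langle y',e_k\rangle=0.$$
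The element $\hat y=y\wedge y'$ is reduced, vanishes at $e_k$, and satisfies $\|y-\hat y\|\le\varepsilon$. Consequently $\|\hat y\|>2k\|A^*\hat y\|$.

Suppose that every $w\in[0,\hat y]$ admitted an $s\in[0,w]$ with
$$\|s\|\le k\|A^*w\|,\qquad\|A^*(w-s)\|\le\tfrac12\|A^*w\|.$$
Starting from $w_0=\hat y$, we would obtain $w_{i+1}=w_i-s_i$ with $\sum_i\|s_i\|\le2k\|A^*\hat y\|<\|\hat y\|$. The limit of the $w_i$ would be a nonzero element of $N\cap[0,\hat y]$, which is impossible.

So some $w\in[0,\hat y]$ admits no such $s$. In particular $A^*w\ne0$. The element $y_k=w/\|A^*w\|$ satisfies (7.1) and vanishes at $e_k$. For (7.2) take $b_k=b\wedge ke_k$, and note that $\|b_k-b\wedge ke\|\le k2^{-k}$. ∎

For $H>0$, $b\in K$ and $c\in X^*$ let
$$d_H(b,c)=\min\{\langle y,b\rangle:y\ge0,\ \|y\|\le H,\ A^*y=c\},\qquad\min\emptyset=+\infty.$$
By weak\* compactness, the minimum is attained when the set is nonempty. For the same reason $d_H$ is jointly lower semicontinuous, with the norm topology for $b$ and the weak\* topology for $c$.

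**Lemma 5.** *Let $w\in K^*$, $b\in K$ and $\delta>0$. Suppose that $d_H(b+\delta z,A^*w)\le\langle w,b+\delta z\rangle$ for all $z\in K$ with $\|z\|\le1$ and $\langle w,z\rangle\le H$. Then there is $y\ge0$ with $\|y\|\le H$, $A^*y=A^*w$ and*
$$\delta\,\|(y-w)^+\|\le\langle w,b\rangle-d_H(b,A^*w).$$

**Proof.** Let $\eta$ be the right-hand side, and let $\Delta=\{y\ge0:\|y\|\le H,\ A^*y=A^*w\}$. The choice $z=0$ shows that $\Delta\ne\emptyset$ and $\eta\ge0$.

Let $z\in K$ with $\|z\|\le1$. If $\langle w,z\rangle\le H$, the hypothesis gives $y\in\Delta$ with
$$\delta\langle y-w,z\rangle\le\langle w-y,b\rangle\le\eta.$$
If $\langle w,z\rangle>H$, then $\langle y-w,z\rangle\le0$ for every $y\in\Delta$. Thus $\sup_z\min_{y\in\Delta}\delta\langle y-w,z\rangle\le\eta$. Since $\Delta$ is convex and weak\* compact, the minimax theorem [5] allows the supremum and the minimum to be interchanged. ∎

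**Lemma 6.** *Suppose that the identity of $\ell^1$ does not factor through $A$. If $0\le t_k\le\bar y$ in $Z^*$ and $\langle t_k,e\rangle\to0$, then $\|A^*t_k\|\to0$.*

**Proof.** We may assume $\langle\bar y,e\rangle=1$. Kakutani's representation theorem [15] gives a probability measure $\mu$ and a lattice homomorphism $j:Z\to L^1(\mu)$ with $je=1$ and $\|jz\|_1=\langle\bar y,|z|\rangle$.

A bounded subset of $L^1(\mu)$ which is not uniformly integrable contains a sequence equivalent to the unit vector basis of $\ell^1$ whose closed span is complemented (Kadec–Pełczyński; see [1, Theorem 5.2.9]). If such a sequence lay in the image of the unit ball under $jA$, the identity of $\ell^1$ would factor through $A$. Hence
$$\eta(\rho)=\sup_{\|\xi\|\le1}\langle\bar y,(|A\xi|-\rho e)^+\rangle\to0\qquad(\rho\to\infty).$$
The assertion follows from $\|A^*t_k\|\le\rho\langle t_k,e\rangle+\eta(\rho)$. ∎

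**Lemma 7.** *Suppose that the identity of $\ell^1$ does not factor through $A$. Let $(y_k)$ be as in Lemma 4, and suppose that $A^*y_k\to0$ weak\*. Let $O\subset K$ be nonempty and relatively open, and let $y\in K^*$ and $H,\varepsilon>0$. Then there are $b'\in O$ and $y'\in K^*$ with*
$$\|A^*y'-A^*y\|\le\varepsilon,\qquad\langle y',b'\rangle<\langle y,b'\rangle+\varepsilon\tag{7.3}$$
*and $\langle y',b'\rangle<d_H(b',A^*y')$.*

**Proof.** Assume the contrary, so that
$$d_H(b',A^*y')\le\langle y',b'\rangle\quad\text{for all }b'\in O,\ y'\in K^*\text{ satisfying (7.3)}.\tag{7.4}$$
Put $c=A^*y$. Choose $b\in O\cap\operatorname{qi}K$, by adding a small multiple of $e$ to a point of $O$. By (7.4), $d_H(b,c)\le\langle y,b\rangle$. Let $\bar y$ attain $d_H(b,c)$. It is reduced, because subtracting a nonzero element of $N\cap[0,\bar y]$ would lower its value at $b$ without increasing its norm.

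Take $b_k\to b$ as in (7.2), and put $w_k=\bar y+\varepsilon y_k$. Choose $\delta>0$ such that $\delta H<\varepsilon$ and $O$ contains all points of $K$ within distance $2\delta$ of $b$. If $z\in K$, $\|z\|\le1$ and $\langle w_k,z\rangle\le H$, then
$$\langle w_k-y,b_k+\delta z\rangle\le\langle\bar y-y,b_k\rangle+\delta H.$$
The right-hand side is less than $\varepsilon$ for large $k$. So (7.4) applies to $y'=w_k$ and $b'=b_k+\delta z$, for all large $k$ and all these $z$.

Lemma 5 now gives $y_k'\ge0$ with $\|y_k'\|\le H$, $A^*y_k'=A^*w_k$ and
$$\delta\|(y_k'-w_k)^+\|\le\langle\bar y,b_k\rangle-d_H(b_k,c+\varepsilon A^*y_k).$$
By the lower semicontinuity of $d_H$, the upper limit of the right-hand side is at most zero. Hence $(y_k'-w_k)^+\to0$ in norm.

By Riesz decomposition,
$$y_k'\wedge w_k=(\bar y-t_k)+\varepsilon s_k,\qquad0\le t_k\le\bar y,\quad0\le s_k\le y_k,$$
and then $\|s_k\|\le H/\varepsilon$. Subtracting this from $w_k$ and applying $A^*$ gives
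$$A^*t_k+\varepsilon A^*(y_k-s_k)=A^*(y_k'-w_k)^+\to0\quad\text{in norm}.\tag{7.5}$$

The $s_k$ are bounded and lie in $[0,y_k]$, so (7.2) implies $s_k\to0$ weak\*. By (7.5), $A^*t_k\to0$ weak\*. Every weak\* cluster point of $(t_k)$ therefore lies in $N\cap[0,\bar y]=\{0\}$. Thus $\langle t_k,e\rangle\to0$, and Lemma 6 gives $\|A^*t_k\|\to0$. Then (7.5) shows $\|A^*(y_k-s_k)\|\to0$, which contradicts (7.1). ∎

**Proof of Theorem 3.** For each $j\in\mathbb N$ the set
$$\{b\in K:\|(e-kb)^+\|<1/j\text{ for some }k\in\mathbb N\}$$
is open and dense in $K$. A point in all these sets is quasi-interior, since a positive functional vanishing at it vanishes at $e$. So $\operatorname{qi}K$ is residual in the complete metric space $K$. Together with Lemma 2 this proves (i)⇒(ii)⇒(iii) and (ii)⇒(iv)⇒(v).

From now on suppose that (i) fails, and take $(y_k)$ from Lemma 4.

*Failure of (iii).* For $H\in\mathbb N$ let $F_H$ be the set of all $b\in K$ such that
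$$d_H(b,A^*w)\le\langle w,b\rangle\quad\text{whenever }w\ge0,\ \|A^*w\|\le1,\ \langle w,b\rangle<1.$$
These sets are closed, by the lower semicontinuity of $d_H$. They cover the boundedly regular points, since $\sigma(b,A^*w)\le\langle w,b\rangle$.

Suppose that $F_H$ contains all points of $K$ within distance $2\delta$ of some $b\in K$, where we may take $\delta H<1$. For large $k$, Lemma 5 applies to $w=y_k$ at the point $b_k$ of (7.2). Since $\langle y_k,b_k\rangle=0$, it gives $s\in[0,y_k]$ with $\|s\|\le H$ and $A^*s=A^*y_k$. This contradicts (7.1). So every $F_H$ is nowhere dense.

*Failure of (v) when $A^*y_k$ does not tend to zero weak\*.* There are $\xi_0\in X$ and an infinite set $I\subset\mathbb N$ with $\langle A^*y_k,\xi_0\rangle\ge1$ for $k\in I$. By (7.2), the open sets
$$\{b\in K:\langle y_k,b\rangle<1/j\text{ for some }k\in I\},\qquad j\in\mathbb N,$$
are dense. Let $b$ be a quasi-interior point of $K$ which lies in all of them. Choose $k_j\in I$ with $\langle y_{k_j},b\rangle\to0$.

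A weak\* cluster point $c$ of $(A^*y_{k_j})$ satisfies $\langle c,\xi_0\rangle\ge1$ and $\sigma(b,c)=0$. A solution $y$ of (5.3) would vanish at $b$, so that $y=0$ and $c=0$. Thus $b$ is not regular, and the regular points form a meagre set.

*Failure of (v) when $A^*y_k\to0$ weak\*.* Here the hypothesis on $\ell^1$ is used. In the Banach–Mazur game two players alternately choose nonempty open subsets $O_1\supset O_1'\supset O_2\supset\cdots$ of $K$. A set is residual if the second player has a strategy which forces $\bigcap_jO_j'$ into that set [8, Theorem 8.33].

Start with $y^0=0$ and $\varepsilon_1=1$. Given $O_j$, apply Lemma 7 to $O_j$, $y^{j-1}$, $H=j$ and $\varepsilon_j$, and call the result $(b^j,y^j)$. By lower semicontinuity there are an open neighbourhood $O_j'\subset O_j$ of $b^j$ and a number $\varepsilon_{j+1}\in(0,\varepsilon_j/2]$ such that
$$\langle y^j,b\rangle<\langle y^{j-1},b\rangle+\varepsilon_j,\qquad\langle y^j,b\rangle+2\varepsilon_{j+1}<d_j(b,c)\tag{7.6}$$
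whenever $b\in O_j'$ and $\|c-A^*y^j\|\le2\varepsilon_{j+1}$. The second player answers with $O_j'$.

Let $b\in\bigcap_jO_j'$. The functionals $A^*y^j$ converge in norm to some $c$, and $\|c-A^*y^j\|\le2\varepsilon_{j+1}$ for all $j$. For $\xi\in M(b)$, the first inequality in (7.6) gives
$$\langle c,\xi\rangle=\lim_i\langle y^i,A\xi\rangle\le\liminf_i\langle y^i,b\rangle\le\langle y^j,b\rangle+2\varepsilon_{j+1}.$$
Hence $\sigma(b,c)$ is finite, and the second inequality gives $\sigma(b,c)<d_j(b,c)$ for every $j$. So (5.3) has no solution. The points which are not regular therefore form a residual set. ∎

## 8. Examples

**Example 1 (mixed constraints).** Let $E$ be a Banach lattice, and let $A:E^s\to E^r$ act by a real matrix $B$. Then (Q) holds with $\Phi=\emptyset$. This is a lattice form of Hoffman's bound.

Call an index set $T\subset\{1,\dots,r\}$ dependent if it supports a nonzero vector $\nu\ge0$ with $B^{\mathsf T}\nu=0$. By compactness there is $H$ with $\|\eta\|_1\le H\|B^{\mathsf T}\eta\|_1$ for all $\eta\in\mathbb R^r_+$ whose support is not dependent. If $y=(y_1,\dots,y_r)$ is reduced, then $\bigwedge_{i\in T}y_i=0$ for every dependent $T$. Represent the ideal generated by $\sum_iy_i$ as a space of continuous functions and apply the inequality pointwise. This gives $\sum_iy_i\le H\sum_j|(A^*y)_j|$, and hence (5.2).

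Estimate (5.2) passes from $A$ to $A\Lambda$ whenever $\Lambda$ is an operator between Banach spaces with closed range of finite codimension. Indeed, an element reduced for $A\Lambda$ is reduced for $A$. If $\xi_1,\dots,\xi_k$ span a complement of the range, then
$$\|A^*y\|\le C\Big(\|\Lambda^*A^*y\|+\sum_i|\langle y,A\xi_i\rangle|\Big).$$
Thus, for constraints $B(\xi+T\xi)+f\le0$ in $L^p(0,1)$ with $T$ compact and $1\le p<\infty$, strict inequality almost everywhere suffices.

**Example 2 (bounds and infinitely many moment conditions).** Let $V\subset L^2(0,1)$ be a closed subspace on which $\|v\|_2\le C\|v\|_1$, for instance the closed span of the Rademacher functions. Take $X=V^\perp$ and $A\xi=(\xi,-\xi)\in L^2\times L^2$.

A reduced multiplier has the form $y=(w^+,w^-)$, and $A^*y$ is the projection of $w$ onto $X$. Since $w-A^*y\in V$,
$$\|w\|_2\le(1+C)\|A^*y\|+C\langle y,(1,1)\rangle.$$
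So (Q) holds, although $X$ may have infinite codimension.

**Example 3 (differential inequalities).** Let $\mathcal P\ne0$ be a differential operator with real constant coefficients. Take $X=C^\infty(\mathbb R^d)$, $Z=C(\mathbb R^d)^2$ and $A\xi=(\mathcal P\xi,-\mathcal P\xi)$. Let $\mathcal R$ consist of the pairs $(w^+,w^-)$, where $w$ is a compactly supported signed measure.

The members of an equicontinuous subset of $X^*$ are supported in a common ball. The supports of $w$ and $\mathcal P^*w$ have the same convex hull [7, Theorem 7.3.2]. Hence (Q) holds with $\Phi=\{(1,1)\}$. Pointwise strict bounds $g_1<\mathcal P\bar\xi<g_2$, with continuous $g_1,g_2$, therefore suffice.

**Example 4 (pure state constraints).** Let $A\ne0$ be a compact operator from a Banach space into $L^p(0,1)$, $1\le p<\infty$. Choose $\xi$ such that $\{A\xi>0\}$ has positive measure. Every $y\ge0$ supported in this set is reduced.

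Normalized indicator functions of subsets whose measures tend to zero converge weak\* to zero. Their images under $A^*$ converge to zero in norm. So (i) fails, and by Theorem 3 only a meagre set of right-hand sides is regular.

**Example 5 (the hypothesis on $\ell^1$ is needed).** Let $X=\ell^1$, $Z=\ell^1\times c_0$ and
$$A\xi=\Big(-\xi,\ \big(\xi_j/j+\textstyle\sum_{k>j}\xi_k\big)_j\Big).$$
For $(\mu,\lambda)\in\ell^\infty\times\ell^1$ one has
$$A^*(\mu,\lambda)_k=\lambda_k/k+\sum_{j<k}\lambda_j-\mu_k.\tag{8.1}$$
Let $\delta_i$ be the unit vectors and $\chi_i$ the indicator of $\{k>i\}$. The multipliers $(\chi_i,\delta_i)$ are reduced, tend to zero weak\* but not in norm, and have images $\delta_i/i$. So (i) fails.

Nevertheless every $b\in K$ is regular. The element $\nu_i=(\chi_i+\delta_i/i,\delta_i)$ lies in $N$. If $(\mu,\lambda)$ is reduced, $\|A^*(\mu,\lambda)\|\le\rho$ and $\lambda_i>0$, then
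$$\lambda_i\le i\rho,\qquad\sum_{j<i}\lambda_j\le\rho.\tag{8.2}$$
Otherwise (8.1) would give $\inf_{k\ge i}\mu_k>0$, and a positive multiple of $\nu_i$ would lie below $(\mu,\lambda)$.

Represent a weak\* convergent sequence in $\Gamma_b$ by reduced multipliers. By (8.1) and (8.2), a subsequence of them converges coordinatewise. The limit satisfies (8.2) whenever $\lambda_i>0$, so $\lambda\in\ell^1$. It then satisfies $\mu\in\ell^\infty$, by (8.1). By Fatou's lemma it represents the limit of the sequence.

Since $X$ is separable, the Krein–Šmulian theorem shows that $\Gamma_b$ is weak\* closed. The last step in the proof of Lemma 2 gives regularity.

**Example 6 (the lattice hypothesis is needed).** Let $X=\mathbb R$, $Z=\ell^2(\{-1,0,1,\dots\})$ and $A\xi=\xi\delta_{-1}$. Put $y_k=\delta_{-1}+k\delta_0+k^2\delta_k$ for $k\ge1$, and
$$K=\{b:b_j\ge0\text{ for }j\ge0,\ \langle y_k,b\rangle\ge0\text{ for }k\ge1\}.$$
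Since $K$ contains all nonnegative sequences, the elements of $K^*$ are nonnegative sequences, and $\operatorname{qi}K\ne\emptyset$.

If $b\in\operatorname{qi}K$, then $b_0>0$ and $\langle y_k,b\rangle\to\infty$. Hence $M(b)=(-\infty,\min_k\langle y_k,b\rangle]$, and $b$ is regular.

For fixed $k$ take $b_{-1}=-k-1$, $b_0=1$, $b_k=k^{-2}$, together with $b_j=k+1$ for $1\le j<k$ and $b_j=2^{-j}$ for $j>k$. This point lies in $K$, the functional $y_k$ vanishes at it, and no nonzero element of $N$ does. So $y_k$ is reduced. The vectors $y_k/k^2$ tend to zero weakly and have norm at least $1$. Thus (Q) fails for every test set.

## 9. Conclusions and summary

For the control-approximation problem with continuous gauges and the dual problem of Wanka and Krallert, the following results were obtained.

1. Strong duality holds under the hypotheses of Theorem 2. They contain the Slater condition as a special case and admit cones without interior points.
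2. For an operator from a Banach space into a Banach lattice with a quasi-interior point, (Q) is equivalent to bounded regularity of all quasi-interior right-hand sides.
3. If moreover the identity of $\ell^1$ does not factor through the operator, there are only two possibilities. Either (Q) holds and every quasi-interior right-hand side is regular, or (Q) fails and the regular right-hand sides form a meagre subset of the positive cone.

The converse concerns all gauges and location points together. It does not decide strong duality for a single prescribed objective. For arbitrary cones, and for operators through which the identity of $\ell^1$ factors, (Q) remains sufficient, but Examples 5 and 6 show that an exact criterion must take a different form.
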